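# Generic Identifiability of a FIFO Single-Server Queue with Multiple Markovian Streams of Bounded Batches from Its Joint Queue Length Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an inverse problem for a stationary FIFO single-server queue with $K\ge2$ batch Markovian arrival streams. The only information is the joint distribution of the numbers of customers of the $K$ classes at one instant. No time is measured, and the underlying Markov chain is hidden. Fix a number $M$ of states, a bound $B$ on the batch size, and service time distributions on $(0,\infty)$ that have finite means and are not all identical. We prove that, for almost every stable arrival process, the joint queue length distribution determines the arrival process and all service time distributions, up to the unit of time. Uniqueness holds among all queues with at most $M$ states, batch sizes at most $B$, and arbitrary positive service times. We also show that the bound on the number of states cannot be removed when service times are phase-type, and we explain a coincidence in the numerical results of Masuyama and Takine.

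## I. Introduction

In this paper, we ask how much of a multi-class FIFO queue can be recovered from its joint queue length distribution. Customers of several classes arrive in batches under the control of a finite Markov chain, and each class has its own service time distribution.

The direct problem is well understood. Takine [12, 13] solved it for single arrivals, and Masuyama and Takine [8] for batch arrivals. Section VI of [8] exhibits two queues with the same distribution of the total number of customers but different joint distributions. This suggests the following question: does the joint distribution tell *any* two queues apart?

With a single Poisson stream the answer is classical, since the Pollaczek–Khinchine formula can be solved for the service time transform. Inverse problems for more general queues are treated in [2, 7] and surveyed in [1]. The identification results that we know for such queues use observations made in time, or restrict the model severely. Ross [10] uses the output process. Rydén [11] studies the identifiability of Markov modulated Poisson processes from the arrivals themselves. Recently, Jacobovic and Kobzantsev [6] estimated the service time distribution of an M/G/1 queue from successive workloads. Glynn and Mandjes [4] proved generic identifiability for a class of Jackson networks from entry and exit records. We know of no result that recovers a hidden Markovian input, together with nonparametric service time distributions, from a stationary queue length distribution.

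The contribution of this paper is such a result, Theorem II.1. It holds for almost every arrival process with bounded batches, when a bound on the number of states is given and the service time distributions are not all identical. They may be deterministic, phase-type or heavy-tailed.

The difficulty is that the queue length generating function is a sum of unknown transforms, evaluated at the eigenvalues of an unknown matrix. With two or more classes, these eigenvalues have different level sets, and this allows us to separate the terms. For that step we adapt Abel's elimination method, as used in web geometry [9]. Lemma IV.1 is in the spirit of the theorem of Harris and Sibuya [5] on reciprocals of solutions of linear differential equations.

The paper has six further sections. Section II describes the model and states the theorem, and Section III contains preliminaries. Section IV identifies the characteristic polynomial of the arrival process, and Section V completes the proof. Section VI gives two examples, and Section VII concludes.

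## II. Model and Main Result

We use the model of [8] with $K\ge2$ classes and batch sizes at most $B$. The underlying Markov chain is irreducible and has $M$ states. Transitions driven by the matrix $D_k(n)$ $(n=1,\dots,B)$ bring $n$ customers of class $k$, and those driven by $C$ bring none. Every class has a positive arrival rate $\lambda_k$.

Service times are independent of each other and of arrivals. Those of class $k$ have a distribution $F_k$ on $(0,\infty)$, with finite mean $h_k$ and Laplace–Stieltjes transform (LST) $H_k(s)$. We write $H=(H_1,\dots,H_K)$ and assume $\rho=\sum_k\lambda_kh_k<1$.

For $z\in\mathbb C^K$, define
$$D_k^*(z_k)=\sum_{n=1}^Bz_k^nD_k(n),\qquad A(z)=C+\sum_kD_k^*(z_k),$$
$$L(s,z)=sI+A(z),\qquad \Phi(s,z)=\det L(s,z).$$
Let $e$ be the column vector of ones and $\mathbf 1=(1,\dots,1)\in\mathbb C^K$. The generator of the underlying chain is $T=A(\mathbf 1)$.

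Let $V(x)$ be the row vector whose $i$th element is the stationary probability that the workload is at most $x$ and the state is $i$. Its LST $v(s)$ satisfies ([14]; [8, Theorem III.1])
$$v(s)L(s,H(s))=s\,v_0,\qquad v_0=(1-\rho)\kappa,\qquad \operatorname{Re}s>0. \tag{1}$$
Here $\kappa$ is the stationary vector of a generator $Q$ such that
$$Q=C+\int_0^\infty dD(x)e^{Qx},\qquad D(x)=\sum_{k,n}D_k(n)F_k^{*n}(x). \tag{2}$$

Let $N=(N_1,\dots,N_K)$ count the customers in the system in steady state, and put $P(z)=\mathrm E[z_1^{N_1}\cdots z_K^{N_K}]$. This scalar function is all that is given.

The arrival process is specified by the vector $\theta\in\mathbb R^d$ of all off-diagonal elements of $C$ and all elements of the $D_k(n)$. The diagonal of $C$ is fixed by $Te=0$. For given $F_1,\dots,F_K$, let $\Theta$ be the open set of $\theta$ with positive coordinates and $\rho<1$. It is connected, because shrinking the $D_k(n)$ with $T$ fixed leads into a convex subset of $\Theta$.

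A property holds for *generic* $\theta$ if it holds outside the zero set of a nonzero real-analytic function on $\Theta$. Such a zero set is relatively closed and has Lebesgue measure zero. Finitely many generic properties hold simultaneously for generic $\theta$.

**Theorem II.1.** *Fix $K\ge2$, $M\ge1$, $B\ge1$, and distributions $F_1,\dots,F_K$ on $(0,\infty)$ with finite means, not all identical. The following holds for generic $\theta\in\Theta$.*

*Consider any second queue of the above form, marked by primes, with $M'\le M$ states and batch sizes at most $B$. If $P'=P$, then $M'=M$, and there exist $c>0$ and a nonsingular matrix $S$ with $Se=e$ such that, for all $k$ and $n$,*
$$H_k'(s)=H_k(s/c),\qquad C'=cS^{-1}CS,\qquad D_k'(n)=cS^{-1}D_k(n)S .$$

**Remark II.1.** The constant $c$ is a change of the time unit, and $S$ does not alter the law of the stationary marked arrival process. Thus both ambiguities are unavoidable. Once one arrival rate is known, the waiting time distribution of every class is determined as well. The second queue need not be generic, and its service time distributions may be identical.

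Hereafter the classes are numbered so that $F_1\ne F_2$, and we put $g_k(s)=(1-H_k(s))/s$.

## III. Preliminaries

### III.1 The generating function

Define
$$b_{k,l}(s)=\frac1s\sum_{n=l+1}^BH_k(s)^{n-l}v(s)D_k(n),\qquad l=0,\dots,B-1,$$
$$a(s,z)=\sum_k\sum_{l=0}^{B-1}(1-z_k)z_k^l\,b_{k,l}(s),\qquad U(s,z)=a(s,z)\operatorname{adj}L(s,z)\,e .$$
We call the zeros $s_1(z),\dots,s_M(z)$ of $\Phi(\cdot,z)$ the *roots*.

**Lemma III.1.** *If all $|z_k|<1$, the roots have positive real parts, and $P(z)$ is the sum of the residues of $U/\Phi$ at the roots. In particular, when the roots are distinct,*
$$P(z)=\sum_{j=1}^M\frac{U(s_j,z)}{\Phi_s(s_j,z)},\qquad \Phi_s=\partial\Phi/\partial s. \tag{3}$$

**Proof.** If $\max_k|z_k|<r<1$, then $e^{A(z)x}$ is dominated elementwise by $e^{A(r\mathbf 1)x}$, which decays exponentially. This proves the first claim.

Let $p^*(z)$ be the vector generating function of $N$ and the state, so that $P=p^*e$. Theorems IV.1 and IV.2 of [8] give
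$$-p^*(z)A(z)=\sum_k\sum_{0\le l<n\le B}(1-z_k)z_k^l\int dV(x)D_k(n)e^{A(z)x}\Big[\int dF_k(y)e^{A(z)y}\Big]^{n-l}.$$
Multiply on the right by $(-A(z))^{-1}e$ and use
$$e^{A(z)x}(-A(z))^{-1}=\frac1{2\pi i}\oint \frac{e^{-sx}}{s}L(s,z)^{-1}ds,$$
where the contour surrounds the roots in $\operatorname{Re}s>0$. $\square$

### III.2 Generic arrival processes

Let $\widehat D(z)=\sum_kz_k^BD_k(B)$. Let $\Delta(z)$ and $\widehat\Delta(z)$ be the discriminants in $s$ of $\Phi(s,z)$ and $\det(sI+\widehat D(z))$, respectively.

**Lemma III.2.** *For generic $\theta$:*

- *(G1) $\det\widehat D$ is square-free and coprime to $\widehat\Delta$.*
- *(G2) Each $D_k(B)$ is nonsingular, and $e$ is a cyclic vector of $D_l(B)D_k(B)^{-1}$ for $k\ne l$.*
- *(G3) $\det(I+\widehat D(z))$ is irreducible of degree $MB$.*

**Proof.** Each condition is Zariski open in $\theta\in\mathbb C^d$, so one complex example of each suffices.

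Diagonal matrices $D_k(B)$ in general position satisfy (G1) and (G2). Indeed, a form $\sum_kx_kz_k^B$ with nonzero coefficients is square-free, and two nonproportional such forms are coprime.

For (G3), let $\Pi$ be the matrix of an $M$-cycle and put
$$Y(z)=z_1^BI+\operatorname{diag}(z_2^B-1,\dots,z_2^B-M)\,\Pi. \tag{4}$$
Then $\det Y=z_1^{MB}\pm\prod_i(z_2^B-i)$ is irreducible by Eisenstein's criterion, and $Y(0)^{-1}Y(z)$ has the form $I+\widehat D(z)$. $\square$

At a common zero of $\det\widehat D$ and $\operatorname{tr}\operatorname{adj}\widehat D$, zero is a multiple eigenvalue of $\widehat D$. Hence (G1) implies that $\operatorname{tr}\operatorname{adj}\widehat D$ is nonzero and coprime to $\det\widehat D$.

For $\sigma\in\mathbb C$, let $X_\sigma=\{z:\Phi(\sigma,z)=0\}$.

**Lemma III.3.** *Assume (G1)–(G3).*

*(a) Every $\Phi(\sigma,\cdot)$ is square-free of degree $MB$. It is coprime to $\Delta$ and to $\Phi(\tilde\sigma,\cdot)$ for $\tilde\sigma\neq\sigma$.*

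*(b) $\Phi(\sigma,\cdot)$ is irreducible for all but finitely many $\sigma$.*

*(c) Let $\Phi(\sigma,\cdot)$ be irreducible and $\Phi(\sigma,\mathbf 1)\ne0$. Let $x(z)$ be a polynomial row vector of degree at most $B$ with $x(\mathbf 1)=0$. If $x(z)\operatorname{adj}L(\sigma,z)e$ vanishes on $X_\sigma$, then $x=0$.*

**Proof.** (a) The top-degree forms of $\Phi(\sigma,\cdot)$, $\Delta$ and $\Phi(\sigma,\cdot)-\Phi(\tilde\sigma,\cdot)$ are $\det\widehat D$, $\widehat\Delta$ and $(\sigma-\tilde\sigma)\operatorname{tr}\operatorname{adj}\widehat D$. A repeated or common factor would give one for these forms.

(b) The exceptional $\sigma$ form an algebraic subset of $\mathbb C$. It omits large $\sigma$ by (G3), since $\sigma^{-M}\Phi(\sigma,\sigma^{1/B}z)\to\det(I+\widehat D(z))$.

(c) The nonzero vector $\operatorname{adj}L\,e$ has degree less than $MB$, so it does not vanish identically on $X_\sigma$. Since $\operatorname{adj}L$ has rank at most one there, $x\operatorname{adj}L$ vanishes on $X_\sigma$. Comparing degrees, we get $x\operatorname{adj}L=\Phi(\sigma,\cdot)y$ with a constant vector $y$. Thus $x=yL$, and setting $z=\mathbf 1$ gives $y=0$. $\square$

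The next lemma is proved in the Appendix.

**Lemma III.4.** *For generic $\theta$, each of the following families of $2M+1$ functions is linearly independent over $\mathbb C$:*
$$\{1,\ v_i,\ v_i/s:\ 1\le i\le M\},\qquad \{1,\ g_1v_i,\ g_2v_i:\ 1\le i\le M\}.$$

From now on, $\theta$ satisfies the conclusions of Lemmas III.2 and III.4.

Let $\mathcal A$ be the set of multi-indices $\alpha$ with $|\alpha|\le MB$, other than $(MB,0,\dots,0)$. The coefficient of $z_1^{MB}$ in $\Phi$ is the nonzero constant $\det D_1(B)$. Hence a polynomial in $z$ of degree at most $MB$, with coefficients depending on $s$, can be written uniquely as
$$\psi(s)\Phi(s,z)+\sum_{\alpha\in\mathcal A}f_\alpha(s)z^\alpha .$$
We call the $f_\alpha$ its *reduced coefficients*. By Lemma III.3(a), the monomials $z^\alpha$ $(\alpha\in\mathcal A)$ are linearly independent on every $X_\sigma$. When $X_\sigma$ is irreducible, they are independent on each of its nonempty open subsets.

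### III.3 Analytic continuation

Local statements below refer to a small ball in the open unit polydisc, which we shrink as needed. A function is *D-finite* if it satisfies a nontrivial homogeneous linear differential equation over $\mathbb C(s)$. Such a function continues analytically along every path avoiding a fixed finite set.

Let $t(z)$ be a nonconstant algebraic function. A function is *of type $t$* if it is a finite sum $\sum_if_i(t(z))r_i(z)$, with $f_i$ holomorphic and $r_i$ algebraic. We call $t$ and $\tilde t$ *independent* if $dt\wedge d\tilde t\not\equiv0$. Otherwise, each is locally a function of the other.

By Lemma III.3(a), the roots $s_j$ are nonconstant and pairwise independent. By Lemma III.3(b), the functions $z^\alpha/\Phi_s(s_1,z)$ $(\alpha\in\mathcal A)$ are linearly independent over the algebraic functions of $s_1$.

**Lemma III.5.** *Let $r_1,\dots,r_n$ be algebraic functions, linearly independent over the algebraic functions of $t$. Let $f_1,\dots,f_n$ be holomorphic. Suppose that $\sum_if_i(t)r_i$ is the sum of an algebraic function and finitely many functions whose types are independent of $t$. Then every $f_i$ is D-finite.*

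**Proof.** Since $K\ge2$, the algebraic summand also has a type independent of $t$. Consider one summand $\sum_m\varphi_m(\tilde t)u_m$, with $u_1\ne0$. Choose a vector field $\partial$ with algebraic coefficients such that $\partial t=1$ and $\partial\tilde t=0$. The operator $\partial-(\partial u_1)/u_1$ shortens this summand by at least one term and preserves all types.

Eliminating the summands one after another, we arrive at
$$\sum_if_i^{(\mu)}(t)\,r_i+\sum_i\sum_{\nu<\mu}f_i^{(\nu)}(t)\,r_{i,\nu}=0,$$
with algebraic $r_{i,\nu}$. Use local coordinates $(t,y)$, where $y$ consists of $K-1$ of the $z_k$. By linear independence, there are $y^{(1)},\dots,y^{(n)}$ with $\det[r_i(t,y^{(m)})]\not\equiv0$.

Solving the corresponding $n$ equations expresses each $f_i^{(\mu)}$ through lower derivatives, with coefficients in a finite extension of $\mathbb C(t)$. Hence all derivatives of the $f_i$ lie in a finite-dimensional space over $\mathbb C(t)$. $\square$

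Let $\Sigma\subset\mathbb C$ be a finite set containing every $\sigma$ for which $X_\sigma$ is reducible. Let $\Omega$ be the set of $z$ whose roots are distinct and outside $\Sigma$.

For any $\sigma$, call $z\in X_\sigma$ *ordinary* if its roots are distinct, no root other than $\sigma$ lies in $\Sigma$, and $\nabla_z\Phi(\sigma,z)\neq0$. By Lemma III.3(a), ordinary points are dense in $X_\sigma$. Through each of them passes a local holomorphic section $s\mapsto z(s)\in X_s$.

**Lemma III.6.** *Let $z^0\in\Omega$, let $\gamma$ be a path in $\mathbb C\setminus\Sigma$ from $s_1(z^0)$ to $\sigma$, and let $z^1\in\Omega\cap X_\sigma$. There is a path in $\Omega$ from $z^0$ to $z^1$ along which $s_1$ traverses $\gamma$, possibly with pauses.*

**Proof.** Cover $\gamma$ by finitely many discs carrying sections with values in $\Omega$. For $s\notin\Sigma$, the set $\Omega\cap X_s$ is a nonempty Zariski open subset of an irreducible variety, so it is path connected. Within these sets, join successive sections to each other and to the end points. $\square$

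## IV. Identification of the Characteristic Polynomial

We first show that, for generic $\theta$, the transforms in (3) either fail to be D-finite or have many poles. We then deduce that $P$ determines $\Phi$.

### IV.1 Singularities of the workload transform

**Lemma IV.1.** *Suppose that some $H_k$ is transcendental over $\mathbb C(s)$. For generic $\theta$, the elements of $v,H_1v,\dots,H_Kv$ are not all D-finite.*

**Proof.** We may assume that they are all D-finite for some $\theta_0$. Then the $H_k$ belong to a Picard–Vessiot extension $\mathbb E$ of $\mathbb C(s)$, generated by the local solutions of a common differential equation. The D-finite elements of a Picard–Vessiot extension form its Picard–Vessiot ring $\mathcal O$, a finitely generated $\mathbb C(s)$-algebra [15, Corollary 1.38]. By (1), $v\in\mathbb E^M$ for every $\theta$. It therefore suffices to show that $v\notin\mathcal O^M$ generically.

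Consider the affine variety defined by $\mathcal O[H_1,\dots,H_K]$ over the algebraic closure of $\mathbb C(s)$. On this variety $s$ is a scalar, whereas a transcendental $H_k$ takes infinitely many values. Hence the variety contains an irreducible curve on which $H$ is nonconstant. Let $\Gamma$ be the smooth projective model of that curve. All elements of $\mathcal O[H_1,\dots,H_K]$ are regular on $\Gamma$ outside a finite set $\Gamma_0$, which does not depend on $\theta$.

Let $p\in\Gamma_0$. If $H$ is finite at $p$, then $\Phi(s,H(p))$ is a nonzero polynomial in $\theta$, since it equals $s^M$ at $\theta=0$. So $L(s,H)^{-1}$ is regular at $p$ for generic $\theta$. If $H$ has a pole at $p$, the leading coefficient of $L(s,H)$ is a fixed nontrivial linear combination of the $D_k(B)$. So $L(s,H)^{-1}$ vanishes at $p$ for generic $\theta$.

For such $\theta$, suppose $v\in\mathcal O^M$. Then $v=sv_0L(s,H)^{-1}$ is regular on all of $\Gamma$ and vanishes at a pole of $H$. Thus $v=0$ on $\Gamma$, contradicting (1). $\square$

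**Lemma IV.2.** *Suppose that all $H_k$ are algebraic over $\mathbb C(s)$. For generic $\theta$, there are $2M$ distinct numbers $\sigma$ such that $\Phi(\sigma,\cdot)$ is irreducible, $\Phi(\sigma,\mathbf 1)\neq0$, and some branch of the vector $(b_{k,l})_{k,l}$ is meromorphic at $\sigma$ with a simple pole.*

**Proof.** Let $\Gamma$ be the compact Riemann surface of $\mathbb C(s,H)$. By (1), $v$ is meromorphic on $\Gamma$. Let $\Gamma_0$ consist of the poles of $(s,H)$, the zeros of $s$, $H_1$, $1-H_1$, $ds$ and $dg_1$, and the points that share their value of $(s,H)$ with another point. This set is finite.

*Points outside $\Gamma_0$.* Fix $p\notin\Gamma_0$ and put $\sigma=s(p)$. Since $H_1(p)\ne1$, the affine map $\theta\mapsto L(\sigma,H(p))$ sends $\mathbb C^d$ onto the space of all $M\times M$ matrices. Hence
$$Z_p=\{\theta\in\mathbb C^d:\Phi(\sigma,H(p))=0\}$$
is an irreducible hypersurface. We claim that each of the following Zariski open conditions holds somewhere on $Z_p$:

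1. $\Phi(\sigma,\cdot)$ is irreducible of degree $MB$, and $\Phi(\sigma,\mathbf 1)\ne0$.
2. The point $p$ is a simple zero of $\Phi(s,H)$.
3. No other $q\notin\Gamma_0$ with $s(q)=\sigma$ is a zero of $\Phi(s,H)$.

Condition 1 is automatic if $MB=1$. Otherwise, the irreducible plane curve $\det Y=0$ from (4) is not a line, so no nonzero translation preserves it. We can therefore choose $y$ with $\det Y(H(p)+y)=0\ne\det Y(\mathbf 1+y)$. Then
$$L(\sigma,z)=\sigma Y(\mathbf 1+y)^{-1}Y(z+y)$$
defines a suitable $\theta$.

For conditions 2 and 3, take $T=0$, $D_k(1)=\operatorname{diag}(x_k,0,\dots,0)$, and all other $D_k(n)=0$. Then $\Phi(s,H)=s^M(1-\sum_kx_kg_k)$. With $g=(g_1,\dots,g_K)$, we have $dg(p)\ne0$ and $g(q)\ne g(p)$. So a general $x$ with $\sum_kx_kg_k(p)=1$ satisfies both conditions.

The pairs $(\theta,p)$ with $\theta\in Z_p$ that violate one of the conditions thus form a constructible set of dimension at most $(d-2)+1$. Consequently, for generic $\theta$, all zeros of $\Phi(s,H)$ outside $\Gamma_0$ satisfy conditions 1–3.

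*Points of $\Gamma_0$.* We show that $v=sv_0L^{-1}$ and $g_kv=(1-H_k)v_0L^{-1}$ are generically regular at each $p\in\Gamma_0$.

- If $(s,H)$ has a pole, the leading coefficient of $L$ is a fixed nontrivial linear combination of $I$ and the $D_k(B)$. It is generically nonsingular, and the pole order of $L$ is at least those of $s$ and $H_k$.
- If $(s,H)$ is finite and differs from $(0,\mathbf 1)$, the value of $\Phi$ at $p$ is a nonzero polynomial in $\theta$.
- If $(s,H)=(0,\mathbf 1)$, let $m$ be the least order of vanishing of $s$ and the $1-H_k$. It suffices to find one $\theta$ for which $\Phi(s,H)$ has order $m$. Take $T$ with a simple zero eigenvalue, $D_k(1)=x_kI$ with general $x$, and all other $D_k(n)=0$.

*Counting poles.* The functions $1,g_1v_i,g_2v_i$ now have only simple poles, located at poles of $v$. Functions with at most simple poles at $r$ given points form a space of dimension at most $r+1$. By Lemma III.4, $v$ therefore has at least $2M$ poles.

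These poles lie outside $\Gamma_0$ and have distinct values of $s$. At each of them, $s$ is a local coordinate and $b_{1,B-1}=H_1vD_1(B)/s$ has a simple pole. The other $b_{k,l}$ have at most simple poles. $\square$

### IV.2 Comparison with a second queue

Assume further that $\theta$ satisfies the conclusion of Lemma IV.1 or IV.2, as appropriate. Consider a second queue as in Theorem II.1, with $P'=P$.

Let $\Psi$ be obtained from $\Phi'$ by removing all monic factors that depend on $s$ alone. Its zeros in $s$ are the nonconstant roots of $\Phi'$, and $\Psi(\sigma',\cdot)\not\equiv0$ for every $\sigma'$.

**Lemma IV.3.** *There are $M+1$ distinct numbers $\sigma$ such that $\Phi(\sigma,\cdot)$ divides $\Psi(\sigma',\cdot)$ for some $\sigma'$.*

**Proof.** Let $s_j'(z)$ be the distinct roots of $\Phi'$, which may have multiplicities. The residue of $U'/\Phi'$ at $s'_j$ is a finite sum of holomorphic functions of $s_j'$, multiplied by polynomials in $z$ and the $(s_j'-s_i')^{-1}$. It is algebraic if $s'_j$ is constant, and of type $s'_j$ otherwise.

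*Transcendental case.* Suppose that $s_1$ is independent of every nonconstant $s'_j$. Apply Lemma III.5 to $P=P'$. It shows that the reduced coefficients of $U$ are D-finite.

These coefficients are the image of $(b_{k,l})$ under a matrix over $\mathbb C[s]$, which has full column rank by Lemma III.3(b), (c). Hence the $b_{k,l}$ are D-finite. So are
$$v=s\Big(v_0-\sum_kb_{k,0}\Big)(sI+C)^{-1},\qquad H_kv=s\,b_{k,B-1}D_k(B)^{-1},$$
contrary to Lemma IV.1.

Thus some nonconstant $s'_j$ equals $\varphi(s_1)$ locally. For an open set of $\sigma$, the polynomial $\Psi(\varphi(\sigma),\cdot)$ vanishes on an open subset of $X_\sigma$. Lemma III.3(b) gives the claim.

*Algebraic case.* Now $P$ is algebraic. Group together the nonconstant $s_j'$ that are functions of one another. The residues in one group add up to a function $\sum_if_i(t)r_i$ of type $t$, where $t$ is a member of the group. We may rewrite this sum using a maximal subfamily of the $r_i$ that is linearly independent over the algebraic functions of $t$. Lemma III.5 then shows that the resulting $f_i$ are D-finite.

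It follows that $P$ continues analytically along every path avoiding
$$\mathcal Z=\{\Delta'=0\}\cup\bigcup_{\sigma'\in\Sigma'}\{\Psi(\sigma',\cdot)=0\}.$$
Here $\Sigma'$ is finite, and $\Delta'$ is the discriminant of the square-free part of $\Phi'$. All roots are $O(1+|z|^B)$, so $\deg\Delta'\le BM(M-1)$.

Let $\sigma$ be one of the $2M$ numbers in Lemma IV.2. We claim that $X_\sigma\subset\mathcal Z$. Include all poles and branch points of the $b_{k,l}$ in $\Sigma$. Let $x(z)\ne0$ be the residue of $a(s,z)$ at $\sigma$ on the branch given by that lemma. If the claim fails, Lemma III.3(c) provides an ordinary point $z^*\in X_\sigma\setminus\mathcal Z$ with
$$x(z^*)\operatorname{adj}L(\sigma,z^*)e\neq0 .$$

By Lemma III.6, we can continue (3) to a point near $z^*$ so that its first term uses this branch. A small perturbation makes the path avoid $\mathcal Z$. The first term is then unbounded near $z^*$. The other terms are holomorphic there, because the other roots are simple and outside $\Sigma$. This contradicts $z^*\notin\mathcal Z$.

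The $2M$ polynomials $\Phi(\sigma,\cdot)$ are irreducible, pairwise coprime and of degree $MB$. At most $M-1$ of them divide $\Delta'$, and each of the others divides some $\Psi(\sigma',\cdot)$. $\square$

**Theorem IV.1.** *Under the assumptions of this subsection, $M'=M$. After a change of the time unit in the second queue, $\Phi'=\Phi$.*

**Proof.** The bound on the roots gives $\deg_z\Psi\le B\deg_s\Psi\le BM'$. Hence Lemma IV.3 forces $M'=M$ and $\Psi=\Phi'$. It also gives
$$\Phi'(\sigma_i',\cdot)=\beta\,\Phi(\sigma_i,\cdot),\qquad i=1,\dots,M+1,$$
with distinct $\sigma_i$. The constant $\beta\ne0$ does not depend on $i$, because $\det\widehat D'=\beta\det\widehat D$.

Subtract two of these identities and compare the terms of degree $(M-1)B$:
$$(\sigma_i'-\sigma_j')\operatorname{tr}\operatorname{adj}\widehat D'=\beta(\sigma_i-\sigma_j)\operatorname{tr}\operatorname{adj}\widehat D .$$
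Thus $\sigma_i'=c\sigma_i+c_0$ with $c\ne0$. The polynomial $\Phi'(cs+c_0,z)-\beta\Phi(s,z)$ has degree at most $M$ in $s$ and vanishes for $M+1$ values of $s$. So it is zero, and the roots of $\Phi'$ are the $cs_j+c_0$.

Summing the roots gives $\operatorname{tr}D_1'(B)=c\operatorname{tr}D_1(B)$, whence $c>0$. At $z=\mathbf 1$, the unique root with the least real part is $0$ in both queues, whence $c_0=0$. A change of the time unit makes $c=1$. $\square$

## V. Identification of Service Times and Arrival Streams

We now have $\Phi'=\Phi$. In particular, $\det\widehat D'=\det\widehat D$, and every $D'_k(B)$ is nonsingular.

### V.1 Comparison of the numerators

**Lemma V.1.** *$U-U'$ is a polynomial in $(s,z)$, of degree at most $(M-1)B$ in $z$.*

**Proof.** Write $U-U'=\psi(s)\Phi+\sum_{\alpha\in\mathcal A}f_\alpha(s)z^\alpha$. By (3),
$$\sum_{j=1}^M\frac{\sum_\alpha f_\alpha(s_j)z^\alpha}{\Phi_s(s_j,z)}=0. \tag{5}$$
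Lemma III.5 shows that the $f_\alpha$ are D-finite. Include the singular points of their differential equations in $\Sigma$.

*The $f_\alpha$ are entire.* Fix $\sigma\in\Sigma$. Choose $|\mathcal A|$ ordinary points $z^{(m)}\in X_\sigma$ such that the matrix $[(z^{(m)})^\alpha]$ is nonsingular. Take local sections $z^{(m)}(s)$ through them.

Consider any branch of $(f_\alpha)$ near $\sigma$. By Lemma III.6, (5) can be continued to $z^{(m)}(s)$ with this branch in its first term. The remaining terms are holomorphic at $s=\sigma$, whichever branches they use. Hence $\sum_\alpha f_\alpha(s)z^{(m)}(s)^\alpha$ extends holomorphically to $\sigma$ for each $m$, and so does each $f_\alpha$.

By the monodromy theorem, the $f_\alpha$ are entire. Thus (5) holds wherever the roots are distinct.

*The $f_\alpha$ are polynomials.* Choose a positive vector $x$ such that the positive matrix $\widehat D(x)$ has Perron root $1$. At $\zeta=e^{i\pi/B}x$, the polynomial $\det(\tau I+\widehat D(\zeta))$ has the simple zero $\tau=1$, and its other zeros lie in $|\tau|<1$.

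By (G3), we can choose $|\mathcal A|$ nearby smooth points $\zeta^{(m)}$ of the hypersurface $\det(I+\widehat D)=0$ such that $[(\zeta^{(m)})^\alpha]$ is nonsingular. We can also require $\widehat\Delta(\zeta^{(m)})\ne0$. Indeed, $\widehat\Delta$ is homogeneous, and the cone over this hypersurface is dense.

Put $s=w^B$. As $|w|\to\infty$,
$$w^{-MB}\Phi(w^B\tau,w\zeta)=\det(\tau I+\widehat D(\zeta))+O(1/w).$$
The implicit function theorem gives points $w(\zeta^{(m)}+o(1))\in X_s$. At these points, the other roots satisfy $|s_j|\le q|s|$ with a fixed $q\in(0,1)$, and the ratios $\Phi_s(s,z)/\Phi_s(s_j,z)$ are bounded. Define
$$\mu(r)=\max_{|s|\le r}\sum_\alpha|f_\alpha(s)|\,r^{|\alpha|/B}.$$
The maximum is attained on $|s|=r$. Applying (5) at the above points and inverting their monomial matrix, we get $\mu(r)\le\mathrm{const}\cdot\mu(qr)$ for large $r$. So $\mu$ grows at most polynomially, and the $f_\alpha$ are polynomials.

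*Conclusion.* Since $U$ and $U'$ vanish at $z=\mathbf 1$, the product $\psi(s)\det(sI+T)$ is a polynomial. The coefficient of $z_1^{MB}$ gives
$$\psi(s)=-\big(H_1ve-H_1'v'e\big)/s .$$
This is holomorphic in $\operatorname{Re}s>0$ and is $o(1/s)$ as $s\downarrow0$. The zeros of $\det(sI+T)$ lie in $\operatorname{Re}s>0$, apart from a simple zero at $0$. Hence $\psi$ is a polynomial, and so is $U-U'$.

For $|\alpha|>(M-1)B$, the coefficient of $z^\alpha$ in $U-U'$ is a linear combination, with constant coefficients, of elements of the $b_{k,l}$ and $b'_{k,l}$. It tends to $0$ as $s\to+\infty$, so it vanishes. $\square$

Fix $s>0$, and let $z\to\infty$ along a ray on which $\det\widehat D\neq0$. Lemma V.1 gives
$$aL^{-1}e-a'L'^{-1}e=O(|z|^{-B}). \tag{6}$$
Put
$$\eta_k=\frac{(1-z_k)H_k}{z_k-H_k}=-H_k+\frac{H_k(1-H_k)}{z_k-H_k}.$$
Summing a geometric series shows that $sa=\sum_k\eta_k\,v\,[D_k^*(z_k)-D_k^*(H_k)]$. If only $z_k$ is nonzero on the ray, it follows that
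$$s\,aL^{-1}e=\eta_k\,ve+O(|z|^{-B}). \tag{7}$$
If only $z_k$ and $z_l$ are nonzero, then
$$s\,aL^{-1}e=\eta_l\,ve+(\eta_k-\eta_l)\,v\big[I+D_l^*(z_l)D_k^*(z_k)^{-1}\big]^{-1}e+O(|z|^{-B}). \tag{8}$$
The same expansions hold for the second queue.

### V.2 Service time distributions

**Lemma V.2.** *$H_k'=H_k$ for all $k$, and $v'e=ve$.*

**Proof.** By (6) and (7), $H_kve=H_k'v'e$. If $B\ge2$, the terms in $1/z_k$ also give $H_k(1-H_k)ve=H'_k(1-H'_k)v'e$, and the lemma follows.

Let $B=1$. We have $\partial U/\partial z_k\,(s,\mathbf 1)=-b_{k,0}e\,\det(sI+T)/s$. By Lemma V.1, $(b_{k,0}-b'_{k,0})e$ is a rational function whose poles can lie only in $\operatorname{Re}s>0$. It is holomorphic there and vanishes at $+\infty$, so it is zero.

Put $\chi=v'e/ve$. Then $H'_k=H_k/\chi$, and hence $v'D_k'(1)e=\chi\,vD_k(1)e$. Multiplying (1) by $e$ yields
$$s\,ve-\sum_kvD_k(1)e=s(1-\rho)-s\sum_kb_{k,0}e .$$
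The right side is not identically zero. It is the same for both queues, since $1-\rho=P(0)$. The left side for the second queue is $\chi$ times that for the first. Thus $\chi=1$. $\square$

### V.3 Arrival streams

**Proof of Theorem II.1.** Take $k,l$ with $F_k\neq F_l$, and define
$$G_k(x)=\sum_{n=1}^Bx^{B-n}D_k(n),\qquad R(x,y)=G_l(y)G_k(x)^{-1}.$$
For $z_k=\tau$ and $z_l=\omega\tau$, we have $D_l^*(z_l)D_k^*(z_k)^{-1}=\omega^BR(1/\tau,1/(\omega\tau))$.

Fix $s>0$ with $H_k(s)\neq H_l(s)$, and expand
$$v[I+tR(x,y)]^{-1}e-v'[I+tR'(x,y)]^{-1}e=\sum_{i,j\ge0}\delta_{i,j}(t)x^iy^j,$$
where the $\delta_{i,j}$ are rational. By (6), (8) and Lemma V.2,
$$\sum_{i+j=m}\delta_{i,j}(\omega^B)\,\omega^{-j}=0,\qquad m<B .$$
The exponents $j$ are distinct modulo $B$, so $\delta_{i,j}=0$ for $i+j<B$. Expanding in $t$ gives
$$vR(x,y)^ne\equiv v'R'(x,y)^ne,\qquad n\ge0, \tag{9}$$
where $\equiv$ denotes equality of the terms of total degree less than $B$ in $(x,y)$. By continuity, (9) holds for all $s>0$.

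Let $E=[e,Re,\dots,R^{M-1}e]$, and define $E'$ likewise. By (G2), $E(0,0)$ is nonsingular.

First take $(k,l)=(1,2)$. Then (9) gives $vE(0,0)=v'E'(0,0)$. The $v_i$ are linearly independent, so $E'(0,0)$ is nonsingular too. Thus $v'=vS$ with $S=E(0,0)E'(0,0)^{-1}$, and the first columns give $Se=e$. Replace each primed arrival matrix $W'$ by $SW'S^{-1}$, and replace $v',v_0'$ by $v'S^{-1},v_0'S^{-1}$. Equations (1) and (9) are preserved, and now $v'=v$.

For any pair with $F_k\ne F_l$, (9) and the independence of the $v_i$ give $R^ne\equiv R'^ne$ for all $n$. Hence $RE\equiv R'E$, and so $R\equiv R'$. Setting $x=0$, we obtain
$$D_l'(n)=D_l(n)Z_k\quad(1\le n\le B),\qquad Z_k=D_k(B)^{-1}D_k'(B).$$
The case $n=B$ gives $Z_l=Z_k$. The pairs with $F_k\ne F_l$ form a connected graph on the classes, so all $Z_k$ equal one matrix $Z$.

Finally, eliminate $v\sum_kD_k^*(H_k)$ between the two versions of (1):
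$$v(I-Z)+\frac vs\,(C'-CZ)+v_0Z-v_0'=0 .$$
Lemma III.4 yields $Z=I$ and $C'=C$. Undoing the similarity and the change of the time unit completes the proof. $\square$

## VI. Examples

### VI.1 The bound on the number of states

The queue length in a GI/M/1 queue depends on only finitely many features of the interarrival time distribution. This familiar fact extends to our model as follows.

**Theorem VI.1.** *Suppose that all $F_k$ are phase-type. Given any arrival process of Section II, there is a continuum of arrival processes, pairwise different in law, that yield the same $P$ with the same $F_k$. They have the same arrival rates, batch sizes at most $B$, and a common finite number of states.*

**Proof.** Take $\nu>\max_i|C_{i,i}|$. The arrivals can be generated by a Poisson clock of rate $\nu$, with transition matrices $I+C/\nu$ and $D_k(n)/\nu$ at its ticks. Let $W$ and $J$ be the workload and the state just before a tick. Their joint transform is $v$, which is rational.

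Consider the functions $x\mapsto\Pr[W+\xi>x,J=i]$, where $\xi$ is an independent sum of at most $B$ service times of one class. They are decaying exponential polynomials. Together with their derivatives, they span a finite-dimensional space $\mathcal E$ that is closed under translation and under $f\mapsto\int_x^\infty f$.

Replace the exponential time $\tau$ between ticks by a renewal time $\tau'$ such that
$$\mathrm E\tau'=\mathrm E\tau,\qquad \mathrm Ef(\tau')=\mathrm Ef(\tau)\quad(f\in\mathcal E). \tag{10}$$
By Lindley's recursion, the law of $(W,J)$ remains stationary, and it is the unique stationary law because $\rho<1$. For the equilibrium variable $\tau_e$, the expectation $\mathrm Ef(\tau_e)=\mathrm E\int_0^\tau f/\mathrm E\tau$ is also unchanged.

At a stationary instant, condition on the transitions and batches at the last $m$ ticks. Their law does not depend on the clock. A specified customer from the $m$th last tick is still present with probability $\mathrm Ef(\tau_e+\tau_1+\dots+\tau_{m-1})$, for some $f\in\mathcal E$. This probability is unchanged. Under FIFO, the customers present are the most recent arrivals, so these probabilities determine $P$.

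Now $\tau$ is a mixture of Erlang$(n,2\nu)$ distributions with weights $2^{-n}$. Conditions (10) and the normalization are finitely many linear equations in the weights. They admit a segment of positive solutions in which only finitely many weights change. These give phase-type clocks of a fixed order, and hence arrival processes of the required form.

The LST of the time between batches is $\varphi(\mathrm Ee^{-s\tau'})$, where $\varphi$ is the generating function of the number of ticks between batches. Since $\varphi$ is strictly increasing, different clocks give different laws. $\square$

Thus Theorem II.1 fails without the bound on $M'$. Comparing two members of the continuum also shows that its conclusion cannot hold for every arrival process of Section II.

### VI.2 The diagonal in Case P

In Table 3 of [8], the probabilities $\Pr[N_1=N_2=n]$ agree for class-dependent and i.i.d. service times, and the authors leave this unexplained. It follows by distinguishing the customer in service, as is done for Poisson input in [3].

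Let $B=1$ and $D_k(1)=p_kD$ with $\sum_kp_k=1$, so that the classes are i.i.d. marks. Let $r_k(m)$ be the probability that $m$ customers are present and the one in service is of class $k$. This event does not depend on the marks of the $m-1$ most recent arrivals. Hence, for $n=(n_1,\dots,n_K)$ with $\sum_kn_k=m\ge1$,
$$\Pr[N=n]=m!\prod_l\frac{p_l^{n_l}}{n_l!}\ \sum_k\frac{n_k}{mp_k}\,r_k(m).$$

If $n_k=mp_k$ for all $k$, the last sum equals $\Pr[N_1+\dots+N_K=m]$. This depends on the service times only through the mixture $\sum_kp_kF_k$. The two queues in that table have $p_1=p_2=1/2$ and the same mixture, which accounts for the coincidence.

## VII. Concluding Remarks

We showed that the joint queue length distribution determines a generic multi-class FIFO queue up to the unit of time. The result assumes bounds on the number of states and the batch size, and positive service times whose distributions are not all identical.

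Several cases remain open. Our proof does not cover unbounded batch sizes, or a first queue whose classes share one service time distribution. It also does not decide identifiability for sparse arrival matrices, such as those in the numerical examples of [8], which lie outside $\Theta$. Finally, the proof relies on analytic continuation, so it gives no rate for estimation from finitely many observations.

## Appendix: Proof of Lemma III.4

Each independence statement follows if the determinant of the values of the family at some $2M+1$ fixed positive points is nonzero. We show that such determinants are real-analytic in $\theta$, and that for suitable points they do not vanish identically.

**Analyticity.** From (2),
$$L(s,H(s))=\Big[I-\int_0^\infty dD(x)\int_0^xe^{-s(x-y)}e^{Qy}dy\Big](sI+Q). \tag{11}$$
The first factor is holomorphic in $\operatorname{Re}s>0$. The generator $Q$ is irreducible, because $Q_{i,j}\ge C_{i,j}>0$ for $i\ne j$.

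Fix $\theta_0$. Choose a contour in $\operatorname{Re}s>0$ that surrounds the nonzero eigenvalues of $-Q$ and avoids the zeros of $\Phi(s,H(s))$. For $\theta$ near $\theta_0$, (1) shows that $u=\kappa$ solves
$$u\oint s^mL(s,H(s))^{-1}ds=0,\qquad m=0,1,\dots.$$
The coefficients of these equations are analytic in $\theta$.

If $u$ is any solution at $\theta_0$, then $uL^{-1}$ has no pole inside the contour. By (11), neither has $u(sI+Q)^{-1}$, so $u$ is a multiple of $\kappa$. Hence $M-1$ of the scalar equations, together with $ue=1$, determine $\kappa$ near $\theta_0$ by Cramer's rule.

Thus $v_0$ is analytic in $\theta$. So is $v(s)$ for each $s>0$, by (1) and Cauchy's formula on a small circle around $s$.

**A decoupled family.** Put $\phi_i=1/(1-d_{1,i}g_1-d_{2,i}g_2)$. We first find numbers $d_{k,i}$ for which both families are independent when $v_i$ is replaced by $\phi_i$.

The functions $1,g_1,g_2$ are linearly independent, because $sg_k(s)\to1$ as $s\to\infty$ and $g_1\ne g_2$. So we can choose $2M$ positive numbers $t_i,\tilde t_i$ whose images under $(g_1,g_2)$ are pairwise nonproportional, with no three collinear. Choose $d_{1,i},d_{2,i}$ so that $\phi_i$ has poles at $t_i$ and $\tilde t_i$. No other $\phi_j$ has a pole at these two points.

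In a linear relation within either family, the factor multiplying $\phi_i$ must vanish at both $t_i$ and $\tilde t_i$. This factor has the form $\beta_1+\beta_2/s$ or $\beta_1g_1+\beta_2g_2$, so $\beta_1=\beta_2=0$. Both families are therefore independent.

Fix sample points that give nonzero determinants. These determinants are rational in the $d_{k,i}$. Hence they are also nonzero for some positive $d_{k,i}$ with $\sum_{k\le2}h_k\max_id_{k,i}<1/4$.

**Passage to the limit.** Let every coordinate of $\theta$ equal $\varepsilon$, and then add $\operatorname{diag}(d_{k,1},\dots,d_{k,M})$ to $D_k(1)$ for $k=1,2$. For small $\varepsilon$, we have $\sum_{k,n}nh_k\|D_k(n)\|\le1/2$ in the row-sum norm. In particular, $\rho\le1/2$ and $\theta\in\Theta$.

By (2), $Q=T+\int dD(x)(e^{Qx}-I)$. Since $\|e^{Qx}-I\|\le x\|Q\|$, it follows that $\|Q\|\le2\|T\|=O(\varepsilon)$. Moreover,
$$\kappa_j|Q_{j,j}|=\sum_{i\neq j}\kappa_iQ_{i,j}\ge\varepsilon(1-\kappa_j),$$
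so the $\kappa_j$ stay bounded away from zero.

Along a subsequence $\varepsilon\downarrow0$, (1) now gives $v_i(s)\to c_i\phi_i(s)$ for $s>0$, with constants $c_i>0$. Both determinants thus have nonzero limits. $\square$

## References

[1] A. Asanjarani, Y. Nazarathy and P. Taylor, A survey of parameter and state estimation in queues, *Queueing Systems* 97 (2021), 39–80.

[2] F. Baccelli, B. Kauffmann and D. Veitch, Inverse problems in queueing theory and Internet probing, *Queueing Systems* 63 (2009), 59–107.

[3] O. J. Boxma and T. Takine, The M/G/1 FIFO queue with several customer classes, *Queueing Systems* 45 (2003), 185–189.

[4] P. W. Glynn and M. Mandjes, Inference of Jackson networks from end-to-end data, arXiv:2612.50664.

[5] W. A. Harris and Y. Sibuya, The reciprocals of solutions of linear ordinary differential equations, *Adv. Math.* 58 (1985), 119–132.

[6] R. Jacobovic and B. Kobzantsev, Nonparametric inference from possibly unstable M/G/1 workload observations, arXiv:2607.08472.

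[7] V. V. Kalashnikov and S. T. Rachev, Characterizations of inverse problems in queueing and their stability, *J. Appl. Probab.* 23 (1986), 459–473.

[8] H. Masuyama and T. Takine, Analysis and computation of the joint queue length distribution in a FIFO single-server queue with multiple batch Markovian arrival streams, *Stochastic Models* 19 (2003), 349–381; arXiv:1412.8006.

[9] L. Pirio, Abelian functional equations, planar web geometry and polylogarithms, *Selecta Math.* 11 (2005), 453–489.

[10] S. M. Ross, Identifiability in GI/G/k queueing systems, *J. Appl. Probab.* 7 (1970), 776–780.

[11] T. Rydén, On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions, *J. Appl. Probab.* 33 (1996), 640–653.

[12] T. Takine, Distributional form of Little's law for FIFO queues with multiple Markovian arrival streams and its application to queues with vacations, *Queueing Systems* 37 (2001), 31–63.

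[13] T. Takine, Queue length distribution in a FIFO single-server queue with multiple arrival streams having different service time distributions, *Queueing Systems* 39 (2001), 349–375.

[14] T. Takine and T. Hasegawa, The workload in the MAP/G/1 queue with state-dependent services: its application to a queue with preemptive resume priority, *Stochastic Models* 10 (1994), 183–204.

[15] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer, 2003.
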